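\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[letterpaper, margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\cum}{cum}

\title{A Short Proof that Linear Non-Gaussian Graphical Models with Multidirected Edges Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu, Robeva and Wang~\cite{LRW} that the MBANG algorithm recovers a bow-free acyclic mixed graph, including its multidirected edges, from generic moments of a linear structural equation model. The original argument rests on the correctness of the BANG algorithm of Wang and Drton~\cite{WD} and on the multi-trek rule~\cite{RS}. We assume neither. We show that every residual stored by BANG is a sum over the directed paths that avoid a set of vertices. The supports of these residuals can only shrink, and this is enough to ensure that no true edge is ever lost.
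\end{abstract}

{\small\noindent Keywords: causal discovery, bow-free graphs, hidden variables, cumulants.

\noindent MSC2020 Subject Classification: 62H22, 62R01.}

\section{Introduction}
This paper revisits the problem of learning a linear structural equation model with hidden variables from observational data. The model is described by a mixed graph $G=(V,\mathcal D,\mathcal H)$. The directed edges $\mathcal D$ indicate which terms appear in the equations
$$Y_v=\sum_{u\in\pa(v)}b_{vu}Y_u+\eps_v,\qquad v\in V,$$
and each multidirected edge in $\mathcal H$ lists variables that share a hidden cause. For instance, the single edge $\{1,3,4\}$ stands for one cause of three variables, whereas the edges $\{1,3\},\{1,4\},\{3,4\}$ stand for three separate causes.

Shimizu et al.~\cite{Shimizu} showed that, without hidden variables, non-Gaussian errors make the whole graph identifiable. Hoyer et al.~\cite{Hoyer} brought in hidden variables by means of overcomplete independent component analysis. Wang and Drton~\cite{WD} then gave a moment-based procedure, BANG, which recovers bow-free acyclic graphs with directed and bidirected edges. Liu, Robeva and Wang~\cite{LRW} added a second stage that merges bidirected edges into multidirected ones, and called the result MBANG. Later work includes a different discovery method for linear confounding~\cite{SRD} and the identification of the coefficients when the graph is known~\cite{TDE}.

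The only proof we know of the correctness of MBANG is the one in~\cite{LRW}. It is brief because it quotes the multi-trek rule of Robeva and Seby~\cite{RS}, the correctness of the Bron--Kerbosch algorithm~\cite{BK} and, above all, the correctness of BANG. The last of these is the main result of~\cite{WD}, where it is reached through a sequence of lemmas proved largely in an appendix. A delicate point there is to show that a non-ancestor is never accepted as a possible parent.

Our proof bypasses that point, because accepting a non-ancestor does no harm. We keep track of one fact: once the algorithm has discarded a pair of vertices, their residuals are built from unrelated errors. Siblings never have this property, and a parent and its child have it only after the parent has been accepted. The algebra needed is one derivative, one substitution, and one matrix that specializes to the identity.

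Working directly in the model of $G$ has a further benefit. The moments allowed by $\mathcal H$ can form a null set among those allowed by the associated bidirected graph: three separate causes as above force $\E[\eps_1\eps_3\eps_4]=0$. A generic statement about BANG in the larger model therefore does not automatically apply to the smaller one, and we need no such transfer.

Section~\ref{sec:2} fixes the model. Section~\ref{sec:3} states the algorithm, with two necessary corrections to the pseudocode of~\cite{LRW}, and proves its correctness for exact and for approximate moments. Section~\ref{sec:4} follows one run by hand, and Section~\ref{sec:5} contains closing remarks.

\section{Background}\label{sec:2}
Here we set up the graphs and the models, and we say what is meant by generic moments.

\subsection{Mixed graphs with multidirected edges}
\begin{definition}
A \emph{mixed graph} $G=(V,\mathcal D,\mathcal H)$ has vertices $V=\{1,\dots,p\}$, directed edges $\mathcal D\subseteq V\times V$, and a family $\mathcal H$ of subsets of $V$ of size at least two, its \emph{multidirected edges}. Two distinct vertices in a common multidirected edge are \emph{siblings}, and $\mathcal B$ denotes the set of sibling pairs. The graph is \emph{acyclic} if it has no directed cycle, and \emph{bow-free} if no directed edge joins two siblings. A \emph{face} is a single vertex or a nonempty subset of a multidirected edge.
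\end{definition}

MBANG is designed to report only maximal sets, so we assume, as is implicit in~\cite{LRW}, that no member of $\mathcal H$ contains another. Without this convention, our proof shows that the maximal members of $\mathcal H$ are returned.

\subsection{Linear structural equation models}
Let $G$ be acyclic. A random vector $Y$ follows the \emph{linear structural equation model} (LSEM) of $G$ if
\begin{equation}\label{eq:sem}
Y=BY+\eps,
\end{equation}
where $B=(b_{vu})$ has $b_{vu}=0$ unless $u\to v\in\mathcal D$, and the errors $\eps_v$ are centered and depend on each other only through the hidden causes in $\mathcal H$, in the sense of (E1) below. We write $\Omega=\E[\eps\eps^T]$ and $\pa(v)=\{u:u\to v\in\mathcal D\}$.

\subsection{Cumulants and generic error moments}
We use three textbook properties of joint cumulants~\cite{McC}. They are multilinear, they add over sums of independent random vectors, and
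\begin{equation}\label{eq:mc}
\E[Z_1\cdots Z_k]=\sum_{\pi}\prod_{S\in\pi}\cum(Z_i:i\in S),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

Fix an integer $K\ge3$, the order of the moments tested by BANG. Only moments of order at most $\max(K,p+1)$ will occur, and we assume that they exist. There are two natural ways to parametrize the error moments, and we treat both at once.
\begin{itemize}
\item[(L)] The hidden causes act linearly: $\eps_i=\eta_i+\sum_{h\ni i}\lambda_{ih}\eta_h$, where the $\eta_i$ and $\eta_h$, for $i\in V$ and $h\in\mathcal H$, are independent and centered. The parameters are the $\lambda_{ih}$ and the cumulants of the $\eta$'s of order at least two.
\item[(F)] Each cumulant of $\eps$ of order at least two whose indices form a face is a free parameter, and all others are zero.
\end{itemize}
In both cases the moments of $\eps$ are polynomials in the parameters, and the following facts are immediate from the three properties above.
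\begin{itemize}
\item[(E1)] $\cum(\eps_{i_1},\dots,\eps_{i_k})=0$ unless $\{i_1,\dots,i_k\}$ is a face.
\item[(E2)] For each $i$ there is a parameter $t_i$ that enters $\E[\eps_i^K]$ as an additive term and enters no other moment of $\eps$ of order at most $K$. It is the $K$-th cumulant of $\eta_i$ in (L) and of $\eps_i$ in (F).
\item[(E3)] Some value of the parameters gives $\Omega=I$. For each face $S$, some value gives the moments of $\eps=\xi\mathbf 1_S$. Here $\mathbf 1_S$ is the indicator vector of $S$ and $\xi$ is a centered Poisson variable, whose cumulants and moments of order at least two are all positive.
\end{itemize}
A statement holds \emph{generically} if it holds outside the zero set of a nonzero polynomial in the error parameters and the $b_{vu}$, $u\to v\in\mathcal D$.

\section{Main Result}\label{sec:3}
We first describe the two stages of MBANG and then prove that they return the right graph.

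\begin{algorithm}[H]
\caption{MBANG~\cite{LRW}}\label{alg:1}
\begin{algorithmic}[1]
\STATE Input: the moments of $Y$.
\STATE Run BANG to get directed edges $\hat{\mathcal D}$, sibling pairs $\hat{\mathcal B}$ and a matrix $D$.
\STATE Put $X=Y-DY$, and let $\hat{\mathcal H}$ consist of the sets reported by Algorithm~\ref{alg:2}, started at $(R,P,Q)=(\emptyset,V,\emptyset)$.
\STATE Output: $(V,\hat{\mathcal D},\hat{\mathcal H})$ and $D$.
\end{algorithmic}
\end{algorithm}

\subsection{The BANG procedure}
BANG tests independence through a single moment. We write
$$Z\perp Z'\quad\text{for}\quad \E[Z^{K-1}Z']=0.$$
The procedure stores a set $\hat{\mathcal B}$ of candidate sibling pairs, a set $A_v$ of \emph{accepted} vertices (the candidate parents) for each $v$, and a matrix $D$ with residuals $\gamma=Y-DY$. At the start $\hat{\mathcal B}$ contains all pairs, each $A_v$ is empty, and $D=0$.

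For $W\subseteq V\setminus\{v\}$, the \emph{trial residual} $r(v,W)$ is defined by
\begin{equation}\label{eq:r}
r(v,W)=Y_v-\sum_{w\in W}d_wY_w,\qquad \E[\gamma_c\,r(v,W)]=0\quad\text{for all }c\in W.
\end{equation}
The solution $(d_w)$ of this linear system is the debiased direct effect of~\cite[(10), (11)]{WD}. To \emph{refit} $v$ is to replace $\gamma_v$ by $r(v,A_v)$ and to change row $v$ of $D$ accordingly. A nonempty set $C$ of $\hat{\mathcal B}$-neighbors of $v$ is \emph{certified} for $v$ if $\gamma_c\perp r(v,A_v\cup C)$ for all $c\in C$.

BANG applies the following two moves until neither is possible.
\begin{itemize}
\item[(M1)] If $\{u,v\}\in\hat{\mathcal B}$ and $\gamma_u\perp\gamma_v$, delete $\{u,v\}$ from $\hat{\mathcal B}$.
\item[(M2)] Let $U$ be a union of one or more sets certified for $v$. Add $U$ to $A_v$, delete the pairs $\{c,v\}$ with $c\in U$ from $\hat{\mathcal B}$, and refit $v$.
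\end{itemize}
Each move deletes a pair, so this phase ends. It is followed by one pass of pruning.
\begin{itemize}
\item[(M3)] For each $v$ and each $s\in A_v$ in turn: if $\gamma_c\perp r(v,A_v\setminus\{s\})$ for all $c\in A_v$, remove $s$ from $A_v$ and refit $v$.
\end{itemize}
The output is $\hat{\mathcal D}=\{u\to v:u\in A_v\}$, together with $\hat{\mathcal B}$ and $D$.

Wang and Drton schedule the first phase in sweeps over the vertices, trying sets $C$ of increasing size and returning to size one after an update. The moves above paraphrase the pseudocode of~\cite[Section~4]{WD} from memory and are not a transcription. We therefore prove correctness for \emph{every} order of the moves, and Remark~\ref{rem:variants} covers other ways of implementing the tests.

\subsection{Finding the multidirected edges}
Let $N(v)$ be the set of $\hat{\mathcal B}$-neighbors of $v$. Say that $v\notin R$ \emph{extends} $R=\{i_1,\dots,i_k\}$ if $N(v)\neq\emptyset$ and either $k=0$, or $\cum(X_{i_1},\dots,X_{i_k},X_v)\ne0$, or $\cum(X_{i_1},\dots,X_{i_k},X_v,X_j)\ne0$ for some $j\in R$. The second stage is the following variant of the Bron--Kerbosch recursion~\cite{BK}.

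\begin{algorithm}[H]
\caption{Search for multidirected edges, with arguments $(R,P,Q)$}\label{alg:2}
\begin{algorithmic}[1]
\STATE If $R\ne\emptyset$ and no vertex of $P\cup Q$ extends $R$, report $R$.
\FORALL{$v\in P$}
\STATE If $v$ extends $R$, call Algorithm~\ref{alg:2} on $(R\cup\{v\},\,P\cap N(v),\,Q\cap N(v))$.
\STATE Move $v$ from $P$ to $Q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The proof in~\cite{LRW} uses this routine to list the maximal sets among the cliques with nonzero cumulant. For it to do so, the pseudocode in the arXiv version needs two corrections, both made above. First, for $R=\emptyset$ that version tests a first cumulant, which vanishes for centered data. Second, it reports $R$ only when $P=Q=\emptyset$, and so it reports nothing on a triangle of three bidirected edges.

\subsection{Theoretical results}
The main statement concerns exact moments.

\begin{theorem}[{\cite[Theorem 2]{LRW}}]\label{thm:main}
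Let $Y$ follow the LSEM of a bow-free acyclic mixed graph $G=(V,\mathcal D,\mathcal H)$. For generic $B$ and generic error moments, in either sense \textup{(L)} or \textup{(F)}, Algorithm~\ref{alg:1} applied to the population moments of $Y$ returns $G$ and $B$.
\end{theorem}

We regard the parameters as indeterminates, so that ``zero'' means ``identically zero.'' This suffices. There are finitely many possible runs, and they involve finitely many determinants and test statistics, all rational in the parameters. At any point where the numerators and denominators of the nonzero ones do not vanish, the numerical runs make the same decisions as the symbolic ones.

A \emph{form} is an expression $Z=\sum_ia_i\eps_i$ whose coefficients $[\eps_i]Z=a_i$ are rational functions of the parameters. Its \emph{support} is $\{i:a_i\neq0\}$. Two forms are \emph{separated} if no face meets both supports.

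\begin{lemma}\label{lem:test}
Let $Z=\sum_ia_i\eps_i$ and $Z'=\sum_ia'_i\eps_i$ be forms.
\begin{itemize}
\item[\textup{(a)}] If they are separated, then $\E[ZZ']=0$ and $Z\perp Z'$.
\item[\textup{(b)}] If $Z\perp Z'$ and the coefficients depend only on $B$ and $\Omega$, then the supports are disjoint.
\item[\textup{(c)}] If $Z\perp Z'$ and the coefficients depend only on $B$, then the forms are separated.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Expand either moment by~\eqref{eq:mc}. The block containing $Z'$ contributes $\E[Z']=0$ or a cumulant involving both $Z$ and $Z'$. The latter vanishes by multilinearity and (E1).

(b) Since $K\ge3$, the coefficients do not involve $t_i$. By (E2), differentiating $\E[Z^{K-1}Z']=0$ with respect to $t_i$ gives $a_i^{K-1}a_i'=0$.

(c) Suppose that $\{i,j\}$ is a face with $a_i\ne0$ and $a'_j\ne0$. By (b), $i\neq j$ and $a_j=a'_i=0$. Substituting $\eps=\xi\mathbf 1_{\{i,j\}}$ turns $\E[Z^{K-1}Z']$ into $a_i^{K-1}a'_j\,\E[\xi^K]\ne0$, a contradiction.
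\end{proof}

Next we write down the residuals that BANG will turn out to store. Let $W\subseteq V\setminus\{v\}$. Starting from $Y_v$, repeatedly replace each $Y_u$ with $u\notin W$ by its structural equation~\eqref{eq:sem}. By acyclicity this stops, and it gives
\begin{equation}\label{eq:rho}
Y_v=\sum_{w\in W}\beta_wY_w+\rho(v,W),\qquad
\rho(v,W)=\sum_{\pi}b^{\pi}\,\eps_{\mathrm{source}(\pi)}.
\end{equation}
Here $\pi$ runs over the directed paths that end at $v$ and have no vertex in $W$, the trivial path included, and $b^\pi$ is the product of the coefficients along $\pi$. The $\beta_w$ are the marginal direct effects of~\cite[(7)]{WD}. Distinct paths give distinct monomials, so nothing cancels, and we can read off the following.
\begin{itemize}
\item[(R1)] The support of $\rho(v,W)$ contains $v$ and $\pa(v)\setminus W$, is disjoint from $W$, and can only shrink when $W$ grows.
\item[(R2)] $\rho(v,\emptyset)=Y_v$, and $\rho(v,W)=\eps_v$ if $\pa(v)\subseteq W$.
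\end{itemize}

\begin{lemma}\label{lem:key}
Suppose that $\gamma_u=\rho(u,A_u)$ for all $u$, and let $W\subseteq V\setminus\{v\}$. Then~\eqref{eq:r} has a unique solution. Moreover, $r(v,W)=\rho(v,W)$ provided that each $c\in W$ satisfies at least one of
$$\textup{(i) }\ \gamma_c\perp r(v,W),\qquad\qquad \textup{(ii) }\ \gamma_c\text{ and }\rho(v,W)\text{ are separated.}$$
\end{lemma}

\begin{proof}
For each $c\in W$, let $\phi_c$ be either of the linear functionals $Z\mapsto[\eps_c]Z$ and $Z\mapsto\E[\gamma_cZ]$. Whatever the choices, the matrix $(\phi_c(Y_w))_{c,w\in W}$ has polynomial entries and becomes the identity at $B=0$, $\Omega=I$, since then $Y=\gamma=\eps$. Hence it is invertible.

Choosing the second functional throughout shows that~\eqref{eq:r} has a unique solution, which depends only on $B$ and $\Omega$. Now choose the first functional where (i) holds and the second elsewhere. Then $\phi_c$ vanishes on both $r(v,W)$ and $\rho(v,W)$: in the first case by Lemma~\ref{lem:test}(b) and (R1), and in the second by~\eqref{eq:r} and Lemma~\ref{lem:test}(a). By~\eqref{eq:rho}, the difference of these two forms is a linear combination of the $Y_w$, $w\in W$. By invertibility it is zero.
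\end{proof}

Lemma~\ref{lem:test}(b) is a moment version of the Darmois--Skitovich principle (see~\cite{KLR}). The two extreme cases of Lemma~\ref{lem:key}, with (i) for every $c$ or (ii) for every $c$, are close to Lemmas~5 and~3 of~\cite{WD}, respectively. Solving for the effects in a bow-free graph through generically invertible linear systems goes back to Brito and Pearl~\cite{BP}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the invariant.} We claim that, throughout the first phase of BANG,
\begin{equation}\label{eq:inv}
\begin{gathered}
\gamma_v=\rho(v,A_v)\ \text{ for every }v,\\
\gamma_u\text{ and }\gamma_v\text{ are separated for every deleted pair }\{u,v\}.
\end{gathered}
\end{equation}
This holds at the start by (R2), and (M1) preserves it by Lemma~\ref{lem:test}(c).

Consider (M2). Each $c\in A_v$ forms a deleted pair with $v$, so by (R1) it satisfies (ii) for every $W\supseteq A_v$. It follows that, for a nonempty set $C$ of $\hat{\mathcal B}$-neighbors of $v$,
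\begin{equation}\label{eq:cert}
C\text{ is certified}\iff\rho(v,A_v\cup C)\text{ is separated from }\gamma_c\text{ for all }c\in C.
\end{equation}
Indeed, either side gives $r(v,A_v\cup C)=\rho(v,A_v\cup C)$ by Lemma~\ref{lem:key}, and then the other side follows from Lemma~\ref{lem:test}.

Let $U$ be a union of certified sets. By~\eqref{eq:cert} and (R1), every $c\in A_v\cup U$ satisfies (ii) for $W=A_v\cup U$. By Lemma~\ref{lem:key}, the refit therefore sets $\gamma_v=\rho(v,A_v\cup U)$, and the newly deleted pairs have separated residuals. So do the pairs deleted earlier, since no support has grown. This proves~\eqref{eq:inv}.

\emph{Step 2: every parent is accepted.} Suppose that the first phase has ended and that $C=\pa(v)\setminus A_v$ is nonempty for some $v$. Take the first such $v$ in a topological order. For $c\in C$ we have $\gamma_c=\eps_c$ by (R2), while $c$ lies in the support of $\gamma_v$ by (R1). By~\eqref{eq:inv}, the pair $\{c,v\}$ has not been deleted. Since $G$ is bow-free, $\rho(v,A_v\cup C)=\eps_v$ is separated from every such $\eps_c$. By~\eqref{eq:cert}, $C$ is certified and (M2) is still possible, a contradiction.

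Thus $\pa(v)\subseteq A_v$ for all $v$, which gives $\gamma=\eps$ and $D=B$. By~\eqref{eq:inv}, no sibling pair has been deleted. Every other pair has been deleted, since otherwise (M1) would apply by Lemma~\ref{lem:test}(a). Hence $\hat{\mathcal B}=\mathcal B$.

\emph{Step 3: pruning removes exactly the non-parents.} Let $s\in A_v$ and $W=A_v\setminus\{s\}$. If $s\notin\pa(v)$, then $\rho(v,W)=\eps_v$ is separated from all $\gamma_c$ with $c\in A_v$. So $r(v,W)=\eps_v$ by Lemma~\ref{lem:key}, the test in (M3) succeeds, and the removal of $s$ preserves~\eqref{eq:inv} and $\gamma=\eps$. Conversely, if the test succeeds, then $r(v,W)=\rho(v,W)$ by Lemma~\ref{lem:key}, and so $\eps_s\perp\rho(v,W)$. By Lemma~\ref{lem:test}(b) and (R1), $s\notin\pa(v)$. Hence $\hat{\mathcal D}=\mathcal D$.

\emph{Step 4: the multidirected edges.} We now have $X=\eps$. By (E1) and (E3), a cumulant of $X$ of order at least two is nonzero exactly when its indices form a face. Thus $v$ extends $R$ if and only if $R\cup\{v\}$ lies in a member of $\mathcal H$. By induction, in every call of Algorithm~\ref{alg:2} the set $R$ is empty or lies in a member of $\mathcal H$, and $P\cup Q$ is the set of vertices adjacent to all of $R$. In particular, $P\cup Q$ contains every vertex that extends $R$. So a call reports $R$ if and only if $R\in\mathcal H$.

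It remains to see that each $h\in\mathcal H$ is reached. The initial call satisfies $R\subseteq h\subseteq R\cup P$. If a call starts with this property and $R\neq h$, then the first vertex of $h\setminus R$ visited by its loop launches a call with the same property and a larger $R$. Some call therefore has $R=h$, and $\hat{\mathcal H}=\mathcal H$.
\end{proof}

\begin{remark}\label{rem:variants}
The following changes to BANG do not affect the conclusion.
\begin{itemize}
\item Certification may test all $c\in A_v\cup C$, as in~\cite[(12)]{WD}. For a certified $C$ the additional tests succeed, because each $c\in A_v$ satisfies (ii).
\item A vertex may be refitted without enlarging $A_v$. This is the case $U=\emptyset$ of Step~1, and it changes nothing.
\item The tests may use the residuals from the start of the current sweep. A successful test then gives separation for the old residuals, and hence for the current ones.
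\item Move (M3) may test only $c=s$. If this test succeeds, then $r(v,A_v\setminus\{s\})-\eps_v$ is a combination of the $Y_w$, $w\in A_v$, on which $[\eps_s]$ and all $\E[\gamma_c\,\cdot\,]$ with $c\in A_v\setminus\{s\}$ vanish. It is zero as in Lemma~\ref{lem:key}, which forces $b_{vs}=0$.
\end{itemize}
\end{remark}

The version for sample moments follows by continuity.

\begin{theorem}[{\cite[Theorem 3]{LRW}}]
Fix generic parameters as in Theorem~\ref{thm:main}. There are $\delta_1,\delta_2,\delta_3>0$ with the following property. Suppose that a statistic is declared zero when its absolute value is at most $\delta_2$ in BANG, and at most $\delta_3$ in Algorithm~\ref{alg:2}. If the sample moments of $Y$ lie within $\delta_1$ of the population moments, then Algorithm~\ref{alg:1} returns $G$.
\end{theorem}

\begin{proof}
Consider the finitely many test statistics that can arise in runs on the population moments. Once the earlier decisions are fixed, each is computed from the moments of $Y$ by sums, products, and inversions of matrices that are nonsingular at the population moments. It is therefore continuous there. Choose $\delta>0$ so that all nonzero population values have absolute value at least $2\delta$, and put $\delta_2=\delta_3=\delta$. Choose $\delta_1$ so that, within distance $\delta_1$, the matrices stay nonsingular and every statistic moves by less than $\delta$. By induction on the steps, the run on the sample moments makes the same decisions as a run on the population moments.
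\end{proof}

\section{A Worked Example}\label{sec:4}
Criterion~\eqref{eq:cert} lets us follow a run without computing any moments. Take $V=\{1,2,3,4\}$, directed edges $1\to2\to3$, and $\mathcal H=\{\{1,3,4\}\}$.

At the start, $\{2\}$ is not certified for $3$, because $\gamma_2=\eps_2+b_{21}\eps_1$ is not separated from $\rho(3,\{2\})=\eps_3$. The set $\{1\}$ is certified for $2$, and accepting it gives $\gamma_2=\eps_2$. Now $\{2\}$ is certified for $3$, and accepting it gives $\gamma=\eps$. The pair $\{2,4\}$ can be deleted by (M1). It can also be deleted by (M2), for instance by accepting the non-ancestor $4$ into $A_2$, in which case (M3) removes it again.

In either case the pairs $\{1,3\},\{1,4\},\{3,4\}$ remain. Algorithm~\ref{alg:2} merges them because $\cum(\eps_1,\eps_3,\eps_4)\ne0$. Had $\mathcal H$ consisted of the three pairs, BANG would have made the same decisions and the pairs would have been reported separately.

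\section{Further Discussion}\label{sec:5}
Bow-freeness is used once, in Step~2, and non-Gaussianity enters Steps~1--3 only through Lemma~\ref{lem:test}. In those steps (E1) is needed only for Lemma~\ref{lem:test}(a), which remains true if every cumulant whose indices form a connected set in $(V,\mathcal B)$ is left free. The same argument therefore proves that BANG is correct in this larger model, which allows nonlinear confounding.

As in~\cite{LRW}, the thresholds $\delta_1,\delta_2,\delta_3$ are not explicit. Sample size bounds would require quantitative versions of Lemmas~\ref{lem:test} and~\ref{lem:key}, which we do not provide.

\end{document}
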